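# On the Finite-Sample Performance of Diagonally Loaded Detectors in Gaussian Clutter: Exact CFAR and Near-Optimal Loading for Every Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou and Xie constructed a diagonally loaded (DL) detector that asymptotically has a constant false alarm rate (CFAR) and attains the detection probability of the best loading factor. Their result needs the dimension $N$ and sample size $K$ to diverge with $N/K\to c\in(0,1)$, and the covariance eigenvalues to stay away from zero and infinity. We keep their homogeneous Gaussian model and remove both restrictions. Our detector has false alarm probability exactly $\alpha$ for every $N$, $K$, steering vector and positive definite covariance matrix. We compare it with a clairvoyant DL detector that uses the true covariance to set its loading factor and threshold. The loss in detection probability is $O(\log K/K)$ for a Swerling I target, and $O(K^{-1+\epsilon})$ for every $\epsilon>0$ for a Swerling 0 target. The constants depend only on $\alpha$, the signal-to-clutter-plus-noise ratio (SCNR) and $\epsilon$. Every detector that controls its false alarm probability for all covariances loses order $1/K$ in the worst case, so the exponent is optimal.

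## I. Introduction

### A. Background and Related Works

Kelly's test [1], the adaptive matched filter (AMF) [2] and the Rao test [3] are exactly CFAR in Gaussian clutter, but they perform poorly when $K$ is close to $N$. Diagonal loading improves detection at low sample support, but makes the false alarm probability $P_{\rm fa}$ depend on the covariance matrix $R$ [4].

Random matrix theory gives asymptotic remedies. Mestre and Lagunas [5] estimated the best loading for beamforming, and Kammoun et al. [6] optimized a regularized normalized matched filter. Robinson et al. [7] obtained asymptotic CFAR and optimality among shrinkage filters for spiked covariances and random steering vectors.

Our starting point is the opt-CFAR-DL-AMF of Zhou and Xie [8]. Under the restrictions in the abstract, its $P_{\rm fa}$ tends to the nominal value, and its detection probability $P_{\rm d}$ approaches that of the best DL detector. No rate is given, and the finite-sample error can matter. For example, under heavy loading their CFAR-DL-AMF with threshold $\tau$ has $P_{\rm fa}$ tending to $(1+\tau/K)^{-K}$. For $K=48$ and a nominal $10^{-6}$, this is $5.3\times10^{-6}$.

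Fast tuning rates are known for squared error in regression. Bellec and Yang [9] treat ridge estimators with fixed design and known noise variance. Lu et al. [10] treat polynomial filters in the proportional regime with bounded covariance. These results supply neither a detection threshold nor a bound on $P_{\rm d}$. We know of no earlier detector that combines exact CFAR with a DL optimality guarantee uniform in $N$ and $R$.

### B. Overview of Main Ideas and Contributions

*1) Main idea for achieving CFAR:* We train the filter on all $K+1$ snapshots, including the one under test. In the absence of a target, its output vector then has a uniformly distributed direction. This is the principle of Läuter, Glimm and Kropf [11], and the unloaded case is the Rao test. We add an exact formula for $P_{\rm d}$, in which the filter enters through a single angle.

*2) Main idea for achieving optimality:* Making that angle small is a denoising problem. We solve it by averaging two loaded filters. The first is chosen by generalized cross-validation [12]. The second is chosen by a variant of the star and midpoint rules [13], [14]. To reach the clairvoyant benchmark, we express its $P_{\rm d}$ as a target-free expectation of its filter output. Both detection probabilities can then be expanded around the same random quantity, and the terms of order $K^{-1/2}$ average out.

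*3) Contributions:*

- **Exact performance.** Theorem 1 gives $P_{\rm fa}$ and $P_{\rm d}$ at every sample size.
- **Adaptation.** Theorem 2 compares our detector with every loading rule in the same exactly CFAR family, uniformly in $\alpha$.
- **Uniform near-optimality.** Theorem 3, the main result, compares it with the clairvoyant DL detector at fixed $\alpha$ and SCNR. Theorem 4 gives the lower bound.

**Table I.** Guarantees in homogeneous Gaussian clutter, at fixed $\alpha$ and SCNR.

| | opt-CFAR-DL-AMF [8] | This paper |
|---|---|---|
| Dimensions | $N/K\to c\in(0,1)$ | arbitrary |
| Covariance | spectrum bounded above and below | any positive definite matrix |
| $P_{\rm fa}$ | $\alpha+o(1)$ | $\alpha$ |
| Loss in $P_{\rm d}$, Swerling I | $o(1)$ | $O(\log K/K)$ |
| Loss in $P_{\rm d}$, Swerling 0 | $o(1)$ | $O(K^{-1+\epsilon})$ |

### C. Organization and Notations

Section II derives the exact formulas, Section III defines the detector, Section IV states the comparisons, and Section V concludes. Proofs are in the appendices.

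Put $n=K+1$, $L=\log n$, $\tau=\log(1/\alpha)$ and $t=1-\alpha^{1/K}$, where $0<\alpha<1$. Write $(n)_k=n(n+1)\cdots(n+k-1)$. The symbols ${\rm Bin}$, ${\rm Poi}$ and $\Gamma_k$ denote binomial, Poisson and unit-scale gamma variables, independent within each formula, with $\Gamma_0=0$. The norm $\|\cdot\|$ is Euclidean or spectral. Positive constants $c,C$ may change from line to line. Expectations over the data are under $H_0$.

## II. Exact Performance of Equivariant Detectors

We assume only the following.

- **(A1)** $N\ge2$, $K\ge1$, and $c_0,\dots,c_K$ are i.i.d. $\mathcal{CN}(0,R)$ with $R$ positive definite. The secondary data are $y_k=c_k$ for $k\ge1$.
- **(A2)** $y_0=c_0$ under $H_0$ and $y_0=bs+c_0$ under $H_1$, where $s$ is a known unit vector. The amplitude $b$ is a nonzero constant (Swerling 0) or an independent, centered, nondegenerate circular Gaussian variable (Swerling I).

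Let $\sigma^2=1/(s^HR^{-1}s)$. The SCNR is $S=\mathbb E|b|^2/\sigma^2$. Define
$$q_k=\mathbb E\big[e^{-|b|^2/\sigma^2}(|b|^2/\sigma^2)^k/k!\big],\qquad k\ge0 .$$
These weights are Poisson for Swerling 0 and geometric for Swerling I, with mean $S$.

We use the standard sidelobe canceller coordinates. Complete $s$ to a unitary matrix $[s,S_\perp]$. Let $z\in\mathbb C^n$ have entries $s^Hy_k$, and let $X$ have rows $(S_\perp^Hy_k)^T$, for $0\le k\le K$. Under $H_0$, Gaussian conditioning gives
$$z=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal{CN}(0,\sigma^2I_n)\ \text{independent of }X,\tag{1}$$
where $\beta$ is determined by $R$. A target adds $b$ to the zeroth entry of $z$.

Call a measurable, almost surely nonzero map $r(z,X)\in\mathbb C^n$ *equivariant* if $r(Vz,VX)=Vr(z,X)$ for all unitary $V$. It defines the detector
$$\frac{|[r]_0|^2}{\|r\|^2}\ \mathop{\gtrless}_{H_0}^{H_1}\ t.\tag{2}$$
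The basic example is $r=A_\lambda z$, where $A_\lambda=\lambda(XX^H+\lambda I_n)^{-1}$ and $\lambda>0$. This ridge residual lists the outputs $w^Hy_k$ of the DL filter that minimizes $\sum_{k=0}^K|w^Hy_k|^2+\lambda\|w\|^2$ subject to $w^Hs=1$.

Define
$$\rho(r)=\frac{|\varepsilon^Hr|^2}{\|\varepsilon\|^2\|r\|^2},\qquad W_k=\frac{(\|\varepsilon\|^2/\sigma^2)^k}{(n)_k},$$
$$B_{k,K}(x)=\mathbb P\{{\rm Bin}(K+k,t)\le{\rm Bin}(k,x)\}.$$

**Theorem 1.** *Under (A1)–(A2), every equivariant detector (2) has $P_{\rm fa}=\alpha$ and*
$$P_{\rm d}(r)=\sum_{k\ge0}q_k\,\mathbb E\big[W_k\,B_{k,K}(\rho(r))\big].\tag{3}$$

*Proof:* See Appendix A.

**Remark 1.** Coupling the Bernoulli trials shows that $B_{k,K}$ is nondecreasing and $k$-Lipschitz. Hence a good output vector is one that is well aligned with the unobserved noise $\varepsilon$.

## III. Design of the Exactly CFAR DL Detector

Write $XX^H=\sum_{i=1}^nd_iu_iu_i^H$ with $d_1\le\dots\le d_n$. Identify $a\in\mathbb R^n$ with the matrix $\sum_ia_iu_iu_i^H$. Let $\mathcal A$ be the closure of the set of sequences
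$$a_i=\min\Big\{\theta,\frac{\gamma}{\lambda+d_i}\Big\},\qquad\theta,\gamma,\lambda>0.\tag{4}$$
These are DL weights with a cap. Every element of $\mathcal A$ is nonnegative and nonincreasing. The set contains every $A_\lambda$, and is closed under nonnegative scaling and further capping. With $m=\lceil L\rceil$, define the nonempty compact set
$$\mathcal P=\{p\in\mathcal A:\ {\rm tr}\,p=1,\ p_1=\dots=p_m\}.$$

Our detector is (2) with $r=\hat r$, where
$$p'=\arg\min_{p\in\mathcal P}\|pz\|^2,\qquad p''=\arg\min_{p\in\mathcal P}\Big\{\|pz\|^2-\tfrac14\|(p-p')z\|^2\Big\},$$
$$\hat r=\tfrac12(p'+p'')z.\tag{5}$$
Ties are broken lexicographically. The construction uses one eigendecomposition and two searches over a two-parameter family. It needs no knowledge of $R$, $S$ or the target model.

Both criteria are unchanged by $(z,X)\mapsto(Vz,VX)$. Hence $\hat r$ is equivariant, and Theorem 1 applies.

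## IV. Performance Comparisons

### A. Comparison with Arbitrary Loading Rules

**Theorem 2.** *Assume (A1)–(A2). Let $\hat\lambda>0$ be any measurable function of $\sum_{k=0}^Ky_ky_k^H$, possibly depending also on $R$ and $s$. There is an absolute constant $C$ such that, for every $\alpha$,*
$$P_{\rm d}(\hat r)\ge P_{\rm d}(A_{\hat\lambda}z)-C\,S\,\frac{\log n}{n}.$$

*Proof:* See Appendix B.

### B. Comparison with the Clairvoyant DL Detector

Let $w_\lambda\propto(\sum_{k=1}^Ky_ky_k^H+\lambda I_N)^{-1}s$, with $w_\lambda^Hs=1$, be the usual DL filter trained on the secondary data. The *clairvoyant DL detector* declares a target when
$$|w_\lambda^Hy_0|^2>\tau\,w_\lambda^HRw_\lambda .$$
It has $P_{\rm fa}=\alpha$ and detection probability
$$P_{\rm d}^{\rm cl}(\lambda)=\mathbb EF(\kappa_\lambda),\qquad\kappa_\lambda=\frac{\sigma^2}{w_\lambda^HRw_\lambda}\in(0,1].$$
Here $F(x)=\alpha^{1/(1+Sx)}$ for Swerling I. For Swerling 0, $F(x)=Q(\sqrt{2Sx},\sqrt{2\tau})$, where $Q$ is the Marcum function.

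**Theorem 3.** *Under (A1)–(A2), the detector (5) has $P_{\rm fa}=\alpha$. For a Swerling I target,*
$$P_{\rm d}(\hat r)\ge\sup_{\lambda>0}P_{\rm d}^{\rm cl}(\lambda)-C(\alpha,S)\,\frac{\log n}{n}.$$
*For a Swerling 0 target and every $\epsilon>0$,*
$$P_{\rm d}(\hat r)\ge\sup_{\lambda>0}P_{\rm d}^{\rm cl}(\lambda)-C(\alpha,S,\epsilon)\,n^{-1+\epsilon}.$$
*The constants do not depend on $N$, $K$, $R$ or $s$.*

*Proof:* See Appendix C.

**Remark 2.** In the regime of [8], for each fixed $\lambda>0$, the variable $\kappa_{K\lambda}$ differs from the deterministic factor $\kappa(\lambda)$ of that paper by $o(1)$ in probability [8, Theorem 2 and Appendix A]. So the benchmark has the limiting operating characteristics that are optimized there. Theorem 3 also covers $N\ge K$, arbitrarily strong clutter, and loading factors tending to zero or infinity.

### C. A Lower Bound on the Loss

**Theorem 4.** *Assume (A1)–(A2). Let an arbitrary detector satisfy $P_{\rm fa}\le\alpha$ for every $R$. Then at $R=I_N$,*
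$$P_{\rm d}\le\sup_{\lambda>0}P_{\rm d}^{\rm cl}(\lambda)-\frac{c(\alpha,S)}{n}.$$
*For Swerling 0, this holds for at least one phase of $b$.*

*Proof:* See Appendix D.

**Remark 3.** Theorem 4 is a version of the classical CFAR loss caused by one unknown noise power. By Theorem 3, not knowing the whole covariance matrix when choosing the loading and threshold costs the same order, up to a factor $\log n$ or $n^\epsilon$.

## V. Conclusion and Future Work

In homogeneous Gaussian clutter, exact CFAR is compatible with nearly the best DL detection probability, uniformly over array sizes and covariance matrices. Optimality here is relative to DL detectors. We have not optimized the constants or run simulations. It remains open whether the factors $\log n$ and $n^\epsilon$ can be removed, and whether similar guarantees hold in compound Gaussian clutter.

## Appendix A. Proof of Theorem 1

In Appendices A–C we measure $z$ and $b$ in units of $\sigma$, so that $\sigma=1$. This changes neither $A_\lambda$ nor $p',p''$.

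Under $H_0$, the pair $(Vz,VX)$ has the law of $(z,X)$ for an independent Haar unitary $V$. This substitution sends $(r,\varepsilon)$ to $(Vr,V\varepsilon)$. Thus their zeroth entries may be replaced by $\xi^Hr$ and $\xi^H\varepsilon$, where $\xi$ is an independent uniform unit vector. In particular, $P_{\rm fa}=(1-t)^K=\alpha$.

Given $b$, the likelihood ratio is $\exp(2{\rm Re}(\bar b[\varepsilon]_0)-|b|^2)$. Making the substitution and averaging over the phase of $\xi$, and then over $b$, gives
$$P_{\rm d}(r)=\sum_k\frac{q_k}{k!}\,\mathbb E\big[\mathbf 1\{|\xi^Hr|^2>t\|r\|^2\}\,|\xi^H\varepsilon|^{2k}\big].$$

Choose an orthonormal basis whose first vector is parallel to $r$ and whose first two vectors span a space containing $\varepsilon$. With $\rho=\rho(r)$, averaging over the phase of $\xi_2$ replaces $|\xi^H\varepsilon|^{2k}$ by
$$\|\varepsilon\|^{2k}\sum_{j=0}^k\binom kj^2\rho^j(1-\rho)^{k-j}|\xi_1|^{2j}|\xi_2|^{2(k-j)}.$$
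The vector $(|\xi_i|^2)$ is uniform on the simplex, so
$$\mathbb E\big[\mathbf 1\{|\xi_1|^2>t\}|\xi_1|^{2j}|\xi_2|^{2(k-j)}\big]=\frac{j!(k-j)!}{(n)_k}\,\mathbb P\{{\rm Beta}(j+1,K+k-j)>t\}.$$
The last probability equals $\mathbb P\{{\rm Bin}(K+k,t)\le j\}$, and (3) follows. ∎

## Appendix B. Proof of Theorem 2

Condition on $X$ and use the basis $(u_i)$. Then $z=\mu+\varepsilon$ with $\mu$ fixed and $\varepsilon\sim\mathcal{CN}(0,I_n)$. Write $z_{[k]}$ for the first $k$ coordinates, and put
$$Z(M)=\varepsilon^HMz-{\rm tr}\,M,\qquad G(a)=2{\rm Re}\,\varepsilon^Haz-\|az\|^2,\qquad\vartheta(r)=\frac{|\varepsilon^Hr|^2}{\|r\|^2},$$
with $\vartheta(0)=0$. Note that $\vartheta(r)=\|\varepsilon\|^2-\min_{x\in\mathbb C}\|\varepsilon-xr\|^2$, so $\vartheta(az)\ge G(a)$.

Constants in this appendix are absolute. In the two lemmas, $n$ exceeds an absolute constant.

**Lemma 1.** *For every $X$ and $\mu$, there is an event $\mathcal E$ of probability at least $1-C/n$ on which*
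$$\|\varepsilon_{[k]}\|^2\le4k,\quad\|z_{[k]}\|^2\ge k/8\qquad(m\le k\le n),\tag{6}$$
$$|Z(M)|\le C\big(\sqrt L\,\|Mz\|+L\|M\|\big)\qquad(M\in\mathcal A-\mathcal A).\tag{7}$$

*Proof:* The variable $\|z_{[k]}\|^2$ stochastically dominates $\Gamma_k$. By Chernoff's bound, each inequality in (6) fails with probability at most $e^{-k}$. Summing over $k\ge m$ proves (6).

For (7), set $\nu_i=1+|\mu_i|^2$ and $|M|_\nu^2=\sum_i\nu_iM_i^2=\mathbb E\|Mz\|^2$. By homogeneity and continuity, assume that $|M|_\nu=1$ and that $M$ is a difference of two sequences (4).

Fix the number of capped entries in each sequence, in one of $(n+1)^2$ ways. After multiplication by the positive product of all denominators, the entries of $M$ are polynomials $P_i$ of degree at most $2n+1$ in six parameters. The signs of
$$P_i\quad\text{and}\quad\nu_iP_i^2-j^2n^{-4}\sum_l\nu_lP_l^2\qquad(1\le i\le n,\ 0\le j\le n^2)$$
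determine each $\sqrt{\nu_i}M_i$ to within $n^{-2}$. By Warren's bound [15], in the form given in [16], $\ell\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eD\ell/p)^p$ patterns in $\{-,0,+\}^\ell$. Hence these matrices have a $1/n$-net in $|\cdot|_\nu$ with at most $n^C$ elements.

For fixed $M$, we have $Z(M)=\varepsilon^HM\mu+\sum_iM_i(|\varepsilon_i|^2-1)$. Also, $\|Mz\|$ is $\|M\|$-Lipschitz in $\varepsilon$ and has second moment one. Bernstein's inequality and Gaussian concentration give, throughout the net and with probability at least $1-C/n$,
$$|Z(M)|\le C(\sqrt L+L\|M\|),\qquad 1\le\|Mz\|+C\sqrt L\|M\|.$$

With probability at least $1-1/n$, also $\max_i|\varepsilon_i|^2\le2L$. Moving $M$ by $1/n$ in $|\cdot|_\nu$ then changes each of $\|M\|$, $\|Mz\|$ and $Z(M)$ by at most $CL/\sqrt n$. So both inequalities extend off the net, with $1/2$ in place of $1$. Together they give (7). ∎

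**Lemma 2.** *On $\mathcal E$, we have $\vartheta(\hat r)\ge\vartheta(az)-CL$ for every $a\in\mathcal A$.*

*Proof:* We first replace $a$ by a bounded multiple of an element of $\mathcal P$. Let $\tilde a=\min(a,a_m)$. For complex $x$, convexity gives
$$|\varepsilon_i-x\tilde a_iz_i|^2\le|\varepsilon_i|^2+|\varepsilon_i-xa_iz_i|^2 .$$
Only the first $m$ entries change, so $\vartheta(az)\le\vartheta(\tilde az)+4m$. If $\tilde a=0$, we are done.

By (6), $\|\tilde az\|^2\ge m\|\tilde a\|^2/8$, so (7) gives $|Z(\tilde a)|\le C\sqrt L\|\tilde az\|$. Since ${\rm tr}\,\tilde a\ge0$, this bounds both the imaginary part of $\varepsilon^H\tilde az$ and the negative part of its real part. Hence, for some $x\ge0$,
$$\vartheta(\tilde az)\le\frac{({\rm Re}\,\varepsilon^H\tilde az)_+^2}{\|\tilde az\|^2}+CL=G(x\tilde a)+CL .$$

Put $a^*=\min(x\tilde a,6)$ and $J(u)=\{i:x\tilde a_i>u\}$. This set is empty or an initial segment of length at least $m$, so (6) gives $\|\varepsilon_{J(u)}\|\le6\|z_{J(u)}\|$. Therefore
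$$G(x\tilde a)-G(a^*)=2\int_6^\infty\big({\rm Re}\,\varepsilon_{J(u)}^Hz_{J(u)}-u\|z_{J(u)}\|^2\big)\,du\le0.$$
It remains to prove $G(a^*)\le\vartheta(\hat r)+CL$. This is trivial if $a^*=0$. Otherwise $a^*=Tp^*$ with $T>0$ and $p^*\in\mathcal P$.

The parallelogram identity and the two minimizing properties give
$$\begin{aligned}\|\hat r\|^2&=\tfrac12\|p'z\|^2+\tfrac12\|p''z\|^2-\tfrac14\|(p''-p')z\|^2\\&\le\|p^*z\|^2-\tfrac18\|(p^*-p')z\|^2-\tfrac18\|(p''-p')z\|^2\\&\le\|p^*z\|^2-\tfrac1{24}\big(\|(p^*-p')z\|^2+\|(p^*-p'')z\|^2\big).\end{aligned}$$
The matrices $M_p=a^*-Tp$ have trace zero, and $\vartheta(\hat r)\ge G(T(p'+p'')/2)$. Thus
$$G(a^*)-\vartheta(\hat r)\le\sum_{p=p',p''}\big(|Z(M_p)|-\tfrac1{24}\|M_pz\|^2\big).\tag{8}$$

If $Tp_1\le12$, then $\|M_p\|\le12$. Otherwise the first $m$ entries of $M_p$ have modulus at least $\|M_p\|/2$, so $\|M_pz\|^2\ge m\|M_p\|^2/32$. In both cases (7) gives $|Z(M_p)|\le C(\sqrt L\|M_pz\|+L)$. Each term in (8) is therefore at most $CL$. ∎

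We now prove the theorem. Let $D=(\sup_\lambda\rho(A_\lambda z)-\rho(\hat r))_+\le1$. Lemma 2 and $\mathbb E\|\varepsilon\|^{-2}=1/(n-1)$ give $\mathbb ED\le CL/n$. Enlarging $C$ covers small $n$. By scale invariance, this bound holds for every $\mu$ and every noise variance.

Divide $W_k$ times the $\mathcal{CN}(0,I_n)$ density by the $\mathcal{CN}(0,(1+k/n)I_n)$ density. The ratio is largest at $\|\varepsilon\|^2=n+k$, where it equals
$$\frac{(n+k)^{n+k}e^{-k}}{n^n(n)_k}\le1+\frac kn .$$
The inequality follows from $\sum_{j=1}^k\log(n+j)\ge\int_n^{n+k}\log x\,dx$. So $\mathbb E[W_kD]\le C(1+k/n)L/n$. By Theorem 1 and Remark 1,
$$P_{\rm d}(A_{\hat\lambda}z)-P_{\rm d}(\hat r)\le\frac{CL}n\sum_kq_kk\Big(1+\frac kn\Big).$$
For Swerling 0 with $S\le n$, the sum is at most $3S$. For $S>n$ the theorem is trivial. Averaging over $b$ gives the Swerling I case. ∎

## Appendix C. Proof of Theorem 3

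Fix $\lambda$ and write $A=A_\lambda$. We keep the notation of Appendix B. Constants now depend only on $\alpha,S,\epsilon$, and we may assume that $n$ exceeds such a constant.

**Step 1: Representing $F$ as an expectation.** Let $\zeta$ be a unit exponential variable. We construct a $C^2$ function $\phi$ on $(0,\infty)$ and a number $\Lambda\ge1$ such that
$$|\phi(u)|+(1+u^{-2})\big(|u\phi'(u)|+|u^2\phi''(u)|\big)\le\Lambda,\tag{9}$$
$$|\mathbb E\phi(x/\zeta)-F(x)|\le C/n\qquad(0<x\le36).\tag{10}$$
Here $\Lambda\le C$ for Swerling I, and $\Lambda\le Cn^{\epsilon/3}$ for Swerling 0.

For $\theta>0$, let $\phi_j(u)=\mathbb P\{\Gamma_j\le\theta/u\}$. Then $\mathbb E\phi_j(x/\zeta)=(\theta/(\theta+x))^j$. For $j\ge1$, let $f_j$ be the density of $\Gamma_j$ and put $v=\theta/u$. We have
$$u\phi_j'=-vf_j(v),\qquad u^2\phi_j''=(j+1-v)vf_j(v),\qquad v^pf_j(v)\le(j)_p\quad(p=1,2,\dots).$$
So $\phi_j$ satisfies (9) with bound $C_\theta(1+j)^4$.

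For Swerling I, take $\theta=1/S$ and $\phi=\sum_j(-\tau)^j\phi_j/j!$. The error in (10) is then zero.

For Swerling 0, $F$ is entire. Hence $F(\theta w/(1-w))=\sum_jh_jw^j$ for $|w|<1$, with $|h_j|\le C_\theta2^j$. Take $\theta\ge144$ and $w=x/(\theta+x)\le36/\theta$. Truncation at degree $J=\lceil L/\log(\theta/72)\rceil$ has error at most $C_\theta/n$. Expand the truncated series in powers of $1-w=\theta/(\theta+x)$, and replace each power by the corresponding $\phi_j$. This gives $\Lambda\le C_\theta4^J(1+J)^4$, which is at most $Cn^{\epsilon/3}$ for a large $\theta=\theta(\epsilon)$.

**Step 2: The gain from capping.** Define
$$\chi=\frac{({\rm tr}A)^2}{n\|Az\|^2},\qquad a=\frac{n\chi}{{\rm tr}A}A,\qquad\bar a=\min(a,16),\qquad\Delta=\|az\|^2-\|\bar az\|^2 .$$
Then ${\rm tr}\,a=\|az\|^2=n\chi$. Also set
$$H=8+\sum_{k=1}^nk\big(k/\|z_{[k]}\|^2-8\big)_+ .$$
The term $k=1$ exceeds $x$ with probability at most $1/x$. For $k\ge2$, the $k$th term has mean at most $\frac{k^2}{k-1}\mathbb P\{\Gamma_{k-1}\le k/8\}$, which is summable. Hence
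$$\mathbb P\{H>x\}\le C/x.\tag{11}$$
Since $k\le H\|z_{[k]}\|^2$ for all $k$ and $a$ is nonincreasing, summation by parts gives
$${\rm tr}\,a^2\le H\|az\|^2.\tag{12}$$

With $J(u)=\{i:a_i>u\}$, we have
$$2\,{\rm tr}\,\bar a-\|\bar az\|^2-n\chi-\frac\Delta2=\int_{16}^\infty\big(u\|z_{J(u)}\|^2-2|J(u)|\big)\,du\ge-4H.\tag{13}$$
Indeed, when $|J(u)|=k$, the integrand is at least $-2k$, and it is negative only for $u<2k/\|z_{[k]}\|^2$.

For $r=Az$, put
$$v=\frac{{\rm tr}A^2}{({\rm tr}A)^2}\in[1/n,1],\qquad\omega=\frac{r^HAr}{\|r\|^2\,{\rm tr}A}.$$
By (12), $n\chi v\le H$ and $a_1^2\le Hn\chi$. Splitting the next sum at $a_i=32$ and using $\Delta\le n\chi$,
$$n\chi\omega=\frac{\sum_ia_i^3|z_i|^2}{n\chi}\le32+\frac{4a_1\Delta}{3n\chi}\le32+2\sqrt{H\Delta}.$$
Consequently,
$$\chi(\omega+v)\le C\big(H+\sqrt{H\Delta}\big)/n.\tag{14}$$

Let $\eta=\|\varepsilon\|^2/n-1$ and
$$\mathcal G=\mathcal E\cap\{H\le n\}\cap\{|\eta|\le C\sqrt{L/n}\}.$$
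Then $\mathbb P(\mathcal G^c)\le C/n$. On $\mathcal G$, inequality (13) and ${\rm tr}\,\bar a\le16n$ give $\chi\le36$.

**Step 3: Upper bound for the clairvoyant detector.** Let $e=w_\lambda^Hy_0/\sigma$. Under $H_0$, given the secondary data, $|e|^{-2}$ has the law of $\kappa_\lambda/\zeta$. By (10),
$$P_{\rm d}^{\rm cl}(\lambda)\le\mathbb E\phi(|e|^{-2})+C/n.$$

In snapshot coordinates, the leave-one-out identity for ridge regression reads $e=[Az]_0/[A]_{00}$. Rotate as in Appendix A, with $\xi=g/\|g\|$ and an independent $g\sim\mathcal{CN}(0,I_n)$. Then $|e|^{-2}$ has the law of $U\chi/\zeta$, where
$$\zeta=\frac{|g^Hr|^2}{\|r\|^2},\qquad U=\frac{(1+D_1)^2}{1+D_0},\qquad D_1=\frac{g^HAg}{{\rm tr}A}-1,\qquad D_0=\frac{\|g\|^2}n-1.$$

Condition on the data and on the component of $g$ along $r$. The means of $D_1$ and $D_0$ are $\omega(\zeta-1)$ and $(\zeta-1)/n$. Moment bounds for Gaussian linear and quadratic forms show that both have $L^8$ norm at most $C\sqrt v(1+\zeta)$. Moreover, $(1+D_0)^{-1}$ has bounded fourth moment. Since
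$$U-1=2D_1-D_0+\frac{(D_1-D_0)^2}{1+D_0},$$
these conditional moments satisfy
$$|\mathbb E(U-1)|+\mathbb E(U-1)^2\le C(\omega+v)(1+\zeta)^4.\tag{15}$$

By (9), $|u\phi'(u)|\le\Lambda\min(1,u^2)$, and
$$|\phi(uU)-\phi(u)-u\phi'(u)(U-1)|\le C\Lambda\min(1,u^2)(U-1)^2 .$$
The latter follows from Taylor's formula if $u\le1$ or $U\ge1/2$, and from boundedness otherwise. Apply both bounds with $u=\chi/\zeta$. Given the data, $\zeta$ is a unit exponential, so
$$\mathbb E_\zeta\big[\min(1,\chi^2/\zeta^2)(1+\zeta)^4\big]\le C\chi .$$
Thus replacing $U$ by $1$ costs at most $C\Lambda\chi(\omega+v)$, given the data. Use (10) and (14) on $\mathcal G$, and $|\phi|\le\Lambda$ off $\mathcal G$, to obtain
$$P_{\rm d}^{\rm cl}(\lambda)\le\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(F(\chi)+\frac{C\Lambda(H+\sqrt{H\Delta})}n\Big)\Big]+\frac{C\Lambda}n.\tag{16}$$

**Step 4: Lower bound for the proposed detector.** For $x\in[0,1]$, let $B_k(x)=\mathbb P\{{\rm Poi}(\tau)\le{\rm Bin}(k,x)\}$. The Poisson mixture form of the noncentral chi-squared law, with Poisson thinning, gives $F=\sum_kq_kB_k$. Put $F_1=\sum_kkq_kB_k$, which is Lipschitz.

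Since $t=1-e^{-\tau/K}$, the variable ${\rm Bin}(K,t)$ is stochastically smaller than ${\rm Poi}(\tau)$. Hence $B_{k,K}\ge B_k-k\tau/K$. Also $\mathbb EW_k=1$, and Bernoulli's inequality gives
$$W_k=\frac{n^k}{(n)_k}(1+\eta)^k\ge1+k\eta-\frac{k^2}n(1+k|\eta|).$$
So, with $\hat\rho=\rho(\hat r)$, Theorem 1 yields
$$P_{\rm d}(\hat r)\ge\mathbb E\big[\mathbf 1_{\mathcal G}\big(F(\hat\rho)+\eta F_1(\hat\rho)\big)\big]-C/n.\tag{17}$$
To discard $\mathcal G^c$ we used $F\ge0$ and $\mathbb E[\mathbf 1_{\mathcal G^c}|\eta|]\le C/n$, which follows from Cauchy–Schwarz.

Put $\delta=2{\rm Re}\,Z(\bar a)/n-\chi\eta$. On $\mathcal G$, (7) shows that both terms of $\delta$ are $O(\sqrt{L/n})$. Lemma 2 and (13) give
$$n(1+\eta)\hat\rho\ge G(\bar a)-CL\ge n\chi+2{\rm Re}\,Z(\bar a)+\Delta/2-C(L+H).$$
Therefore, on $\mathcal G$,
$$\hat\rho\ge\chi+\delta+\frac{\Delta}{4n}-\frac{C(L+H)}n .$$

The derivative $F'$ is positive on $[0,36]$. Extend $F$ from this interval to $\mathbb R$ with $c\le F'\le C$ and $|F''|\le C$. Extend $F_1$ continuously by constants outside $[0,1]$. On $\mathcal G$, the slope of $F+\eta F_1$ lies between two positive constants. Applying this fact and then Taylor's formula at $\chi$ gives
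$$F(\hat\rho)+\eta F_1(\hat\rho)\ge F(\chi)+Y+\frac{c\Delta}n-\frac{C(L+H)}n,\tag{18}$$
where
$$Y=\psi_1(\chi)\,{\rm Re}\,Z(\bar a)/n+\psi_2(\chi)\,\eta .$$
Here $\psi_1=2F'$ and $\psi_2(x)=F_1(x)-xF'(x)$ on $[0,36]$. We extend both to Lipschitz functions that vanish for $x\ge37$.

**Step 5: The first-order term has mean $O(1/n)$.** Given $X$, we use Stein's identity [17] in its complex form $\mathbb E[\bar\varepsilon_if]=\mathbb E[\partial_if]$, where $\partial_i$ is the Wirtinger derivative in $z_i$. The functions below are locally Lipschitz with polynomially bounded derivatives, because they vanish near $Az=0$. We have
$$\partial_i\log\chi=-a_i^2\bar z_i/\|az\|^2,$$
and $a$ equals $\chi$ times a sequence that depends only on $X$.

First take $f=\psi_1(\chi)\bar a_iz_i$ and sum over $i$. Since $\bar a_i\le16$,
$$\big|\mathbb E[\psi_1(\chi)Z(\bar a)]\big|\le\mathbb E\sum_i\big|z_i\,\partial_i(\psi_1(\chi)\bar a_i)\big|\le C\,\mathbb E\sum_i\frac{a_i^2|z_i|^2}{\|az\|^2}=C.$$

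Next take $f=\psi_2(\chi)\varepsilon_i$. By (12),
$$n\big|\mathbb E[\psi_2(\chi)\eta]\big|\le C\,\mathbb E\frac{\|A\varepsilon\|}{\|Az\|}\le C\,\mathbb E\Big[\sqrt H\,\frac{\|A\varepsilon\|}{\sqrt{{\rm tr}A^2}}\Big]\le C.$$
The last step uses Hölder's inequality with exponents $4/3$ and $4$, and $\mathbb EH^{2/3}\le C$ from (11). Thus $|\mathbb EY|\le C/n$.

If $\chi\le37$, then $|Z(\bar a)|\le\sqrt{37n}\,\|\varepsilon\|+37n$. So $|Y|\le C(1+|\eta|)$ everywhere, and $|\mathbb E[\mathbf 1_{\mathcal G}Y]|\le C/n$ as well.

**Step 6: Conclusion.** Combining (16)–(18) with Step 5,
$$P_{\rm d}^{\rm cl}(\lambda)-P_{\rm d}(\hat r)\le\frac1n\mathbb E\Big[\mathbf 1_{\mathcal G}\big(C\Lambda H+C\Lambda\sqrt{H\Delta}-c\Delta\big)\Big]+\frac{C(\Lambda+L)}n .$$
The gain from capping absorbs the middle term, since $C\Lambda\sqrt{H\Delta}-c\Delta\le C\Lambda^2H$. By (11), $\mathbb E[\mathbf 1_{\mathcal G}H]\le CL$. The loss is therefore at most $C\Lambda^2L/n$, uniformly in $\lambda$. The bounds on $\Lambda$ in Step 1 finish the proof. ∎

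## Appendix D. Proof of Theorem 4

Take $R=I_N$ and put $x=|s^Hy_0|^2$. As $\lambda\to\infty$, $\kappa_\lambda\to1$. So the benchmark is $F(1)$, the power of the test $\mathbf 1\{x>\tau\}$.

Give $b$ a uniform phase. The likelihood ratio is then $\ell(x)=\sum_kq_kx^k/k!$, whose slope is at least $q_1>0$. Let $\varphi\in[0,1]$ be the given detector, and let $\delta$ be its phase-averaged loss. Since $\mathbb E\varphi\le\alpha$,
$$\delta\ge\mathbb E\big[(\mathbf 1\{x>\tau\}-\varphi)(\ell(x)-\ell(\tau))\big]\ge q_1\mathbb E\big[(1-\varphi)(x-\tau)_+\big].$$

Set $h=n^{-1/2}$. Let $D$ be the likelihood ratio of the target-free law with covariance $I_N+hss^H$ to that with covariance $I_N$. Then $\mathbb ED^2=(1-h^2)^{-n}\le4$. False alarm control at the second covariance gives, for every $u>0$,
$$ch\le\alpha^{1/(1+h)}-\alpha\le\mathbb E\big[(1-\varphi)\mathbf 1\{x>\tau\}D\big]\le\frac{\delta}{q_1u}+\mathbb E\big[D\,\mathbf 1\{0<x-\tau<uD\}\big].$$

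We bound the last expectation. We have $D\le e^xD'$, where $D'$ is the likelihood ratio of the secondary data. It is independent of $x$, and $\mathbb ED'^2\le4$. Since $x$ has density at most one, the region $x\le\tau+1$ contributes at most $Cu$. In the region $x>\tau+1$ the indicator forces $uD>1$, so the contribution is at most $u\mathbb ED^2\le4u$.

Thus $ch\le\delta/(q_1u)+Cu$. Taking $u=ch/(2C)$ gives $\delta\ge c/n$. For Swerling 0, some phase has at least the average loss. ∎
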